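\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}

\title{Group testing estimation with arbitrarily many traits:\\
a sharp threshold at prevalence one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplex assay reports which of $d$ traits are present in a pool of specimens. The usual theory for estimating their joint distribution keeps $d$ fixed. We remove this restriction for error-free tests on $n$ disjoint pools of a fixed size $k\ge2$, assuming only that individuals are independent, identically distributed, and carry some trait with probability at most a known $q<1$. For $q<1/2$ we construct an estimator which attains the classical asymptotic variance for the probability of every event, uniformly in $d$. Its mean square error summed over all $2^d$ cells is $O(1/n)$, and for fixed $k$ and $q$ it is computable in time polynomial in $n$ and $d$. The maximum likelihood estimator, in contrast, can be inconsistent once $d$ is a large multiple of $\log n$. We also find the limiting minimax mean square error, in the worst case over $d$ and over events. It is asymptotic to $\{(1-2q)^{2-2k}-(1-2q)^2\}/(4k^2n)$ for $q<1/2$, and it converges to $(q-1/2)^2$ for $q\ge1/2$. Improving on the latter value by a fixed margin takes exponentially many pools in $d$. As $q\to0$, the best common pool size under this criterion is one quarter of the classical single-trait size, and the variance is four times the classical one.
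\end{abstract}

\section{Introduction}

When a trait is rare and tests are expensive, its prevalence can be estimated far more accurately by testing pools than by spending the same number of tests on individuals. For one trait the theory is classical. The maximum likelihood estimator (MLE) is explicit, its bias can be reduced \cite{burrows}, and at a small prevalence $q$ the best pool size in large samples is about $1.594/q$ \cite{thompson,swallow}. Many assays, however, report on a whole panel of pathogens or strains. The parameter is then the joint distribution of $d$ traits, and a panel of twenty already gives more than a million cells.

Estimation and design for several traits have been studied in, among others, \cite{hor,ding,warasi,li}. Our starting point is the work of Haber and Malinovsky \cite{hm} on two traits. They account for the restricted parameter space, compute the MLE when it lies on the boundary, and give two closed form estimators with the same limiting distribution, one of which has bias $O(n^{-2})$ for $n$ pools. They leave the choice of pool size open. To our knowledge, the large sample theory in this literature always keeps $d$ fixed as $n$ grows.

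Under individual testing the number of traits is harmless, since the sample proportion estimates the probability of any event with variance at most $1/(4n)$. Pooling introduces an ambiguity: traits found in one pool may come from one co-infected individual or from several individuals. The number of competing explanations grows rapidly with $d$. We ask when this ambiguity can be resolved at a cost that does not depend on $d$, and what that cost is.

For error-free tests on disjoint pools of a fixed size $k\ge2$, the answer is governed by a bound $q$ on the probability that an individual has at least one trait. The critical value is $1/2$ for every $k$. Below it, one estimator attains the fixed-$d$ asymptotic variance for all events, uniformly in $d$, and its bias can be made smaller than any prescribed power of $1/n$ (Theorem~\ref{th:main}). It needs no sparsity and no assumption on the dependence between traits. Maximum likelihood does not share this property, however small $q$ is (Theorem~\ref{th:mle}). At $q=1/2$, consistency uniform in $d$ survives but the parametric rate is lost. Above $1/2$, a worst-case error of exactly $q-1/2$ remains in the limit (Theorem~\ref{th:minimax}), and reducing it requires exponentially many pools (Theorem~\ref{th:lower}). The exact minimax variance below the threshold also yields a simple rule for the common pool size (Result~\ref{res:design}).

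Several of our tools have precedents. The pooled distribution is a convolution power in a semigroup algebra \cite{hz}. Inversion by convolution series, and by recursion along an ordering, is used for compound Poisson laws by Buchmann and Gr\"ubel \cite{bg}. The constant $1/2$ appears in Nikolski's work on elements that are invertible without any control on the norm of the inverse \cite{nikolski}, and our lower bounds exploit that phenomenon. Population recovery from erased samples also has a transition at $1/2$ \cite{psw}, although there the observation map is linear and consistency uniform in $d$ persists beyond the transition. Unbiased estimation of the terms of an expansion is an established way to reduce bias \cite{robins,kl}. It normally starts from a preliminary estimate that is close to the truth in norm. Here the relevant norm is total variation, in which no such estimate exists uniformly in $d$. Our main step is to use in its place a polynomial in the unknown pooled distribution, whose size is bounded independently of $d$.

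\section{Statistical model}

The \emph{pattern} of an individual is the set $S\subseteq[d]=\{1,\dots,d\}$ of traits it carries. Patterns are independent with a common distribution $p$, which lies in
\[
\Psi_d(q)=\{p:\ p\text{ is a probability vector on }2^{[d]},\ p(\emptyset)\ge1-q\},\qquad 0<q<1.
\]
A test reveals the union of the patterns of the $k$ members of a pool. We observe $n$ disjoint pools, with outcomes $X_1,\dots,X_n$ and common distribution $\theta$. An \emph{event} is a family $\Ev$ of patterns, such as ``at least two traits'' or ``trait 1 without trait 2''.

Let $\A$ be the space of complex vectors indexed by patterns, with product and norm
\[
(xy)(S)=\sum_{A\cup B=S}x(A)y(B),\qquad \|x\|=\sum_S|x(S)|.
\]
The product is commutative and $\|xy\|\le\|x\|\|y\|$. Write $\delta_S$ for the point mass at $S$. The unit is $\e=\delta_\emptyset$, and the model is
\[
\theta=p^k.
\]
For $W\subseteq[d]$ put $\zeta_W(x)=\sum_{S\subseteq W}x(S)$. Then
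\begin{equation}\label{eq:mobius}
\zeta_W(xy)=\zeta_W(x)\zeta_W(y),\qquad x(S)=\sum_{W\subseteq S}(-1)^{|S\setminus W|}\zeta_W(x).
\end{equation}
Thus $p$ is identified by $\zeta_W(p)=\zeta_W(\theta)^{1/k}$, as in Lemma 2 of \cite{hm}. For $p\in\Psi_d(q)$ we have $\|\e-p\|\le2q$, so the geometric series gives
\begin{equation}\label{eq:inv}
\|p^{-1}\|\le(1-2q)^{-1}\qquad\text{when }q<1/2.
\end{equation}

A \emph{target} is a map $\sigma$ from patterns to the unit ball of a Euclidean space. We extend it linearly by $\sigma(x)=\sum_Sx(S)\sigma(S)$, so that $|\sigma(x)|\le\|x\|$. The indicator of an event gives $\sigma(p)=p(\Ev)$. The choice $\sigma(S)=\delta_S$ gives the whole vector $p$ under summed squared error. Define
\[
\psi(S)=\frac1k\,\sigma(p^{1-k}\delta_S-p),\qquad
\bar\psi_n=\frac1n\sum_{i=1}^n\psi(X_i),\qquad
v(p,\sigma)=\E|\psi(X_1)|^2 .
\]
Note that $\E\psi(X_1)=0$.

Suppose all entries of $p$ are positive. Near $p$, the map $p\mapsto p^k$ is a diffeomorphism between open subsets of the simplex, and its inverse has derivative $h\mapsto p^{1-k}h/k$. The model is therefore locally a full multinomial model, and $\psi$ is the efficient influence function. By the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv}, for fixed $d$, any neighborhood $\mathcal N$ of $p$ and any estimators $\hat t_n$,
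\begin{equation}\label{eq:lam}
\liminf_{n\to\infty}\ n\sup_{p'\in\mathcal N}\E_{p'}\{\hat t_n-p'(\Ev)\}^2\ge v(p,1_\Ev).
\end{equation}
For $d=2$ this is the variance attained in Theorem 3 of \cite{hm}. The next lemma finds its largest value. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lm:V}
For $k\ge1$ and $q<1/2$, the supremum of $v(p,1_\Ev)$ over all $d$, all $p\in\Psi_d(q)$ and all events $\Ev$ is
\begin{equation}\label{eq:V}
V(k,q)=\frac{(1-2q)^{2-2k}-(1-2q)^2}{4k^2}.
\end{equation}
\end{lemma}

\section{Maximum likelihood estimation}

Lemma~\ref{lm:V} concerns a limit in which $n$ grows first, and does not say how large $n$ must be. For the maximizer of the likelihood $\prod_ip^k(X_i)$, it may have to be exponential in $d$.

\begin{theorem}[Inconsistency of the MLE]\label{th:mle}
Fix $k\ge2$ and $0<q<1$. Let $p$ put weight $1-q$ on $\e$ and weight $q$ on the uniform distribution over all patterns, and let $\Ev=\{S:|S|>0.6d\}$. There are $c,C>0$, depending only on $k$ and $q$, for which the following holds as $n\to\infty$ with $d\ge C\log n$. We have $p(\Ev)\to0$, but with probability tending to one, every local maximizer $\tilde p$ with positive likelihood has $\tilde p(\Ev)\ge c$. This is true whether the maximization is over the simplex or over $\Psi_d(q)$.
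\end{theorem}

The likelihood prefers to explain a pool with two carriers by a single individual who has the combined pattern. It therefore reports heavily co-infected individuals who are almost absent from the population.

\section{Alternative estimators}

\subsection{Series estimator}

If fewer than half of the pools are positive on average, then $\|\theta-\e\|<1$ and $p=\sum_j\binom{1/k}{j}(\theta-\e)^j$. Each term can be estimated without bias.

\begin{definition}[Series estimator]
For $1\le J\le n$, let
\[
\hat p^{\,\mathrm{ser}}=\sum_{j=0}^J\binom{1/k}{j}\binom nj^{-1}\sum_{|I|=j}\ \prod_{i\in I}(\delta_{X_i}-\e),
\]
where $I$ ranges over subsets of $\{1,\dots,n\}$.
\end{definition}

If $N_W$ pools show a trait outside $W$, then
\[
\zeta_W(\hat p^{\,\mathrm{ser}})=\sum_{j=0}^J(-1)^j\binom{1/k}{j}\binom{N_W}{j}\Big/\binom nj,
\]
and \eqref{eq:mobius} gives each cell in closed form.

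\begin{theorem}\label{th:series}
Suppose $\phi=1-(1-q)^k<1/2$, and put $\gamma=5\phi/(1-2\phi)^2$. If $(2\phi)^J\le1/n$ and $2\gamma J\le n$, then for all $d$, all $p\in\Psi_d(q)$ and all targets,
\[
\E|\sigma(\hat p^{\,\mathrm{ser}}-p)-\bar\psi_n|^2\le\frac{3\gamma^2}{k^2n^2}.
\]
In particular, for every event,
\[
\big[\E\{\hat p^{\,\mathrm{ser}}(\Ev)-p(\Ev)\}^2\big]^{1/2}\le\sqrt{\frac{V(k,q)}n}\left(1+\frac{13}{(1-2\phi)^2\sqrt n}\right).
\]
\end{theorem}

\subsection{Blockwise estimator}\label{sec:block}

No other choice of coefficients extends this approach to all $q<1/2$. Let $\nu$ be uniform on the singletons and let $p=(1-q)\e+q\nu$. For a polynomial $P$ with scalar coefficients and complex $|t|\le1$,
\[
\sum_St^{|S|}\{P(\theta)-p\}(S)\longrightarrow P((1-q+qt)^k)-(1-q+qt)\qquad(d\to\infty).
\]
If $k\ge3$ and $q/(1-q)>\sin(\pi/k)$, two distinct points of the form $1-q+qt$ have the same $k$th power. Then $\|P(\theta)-p\|$ cannot be made small uniformly in $d$.

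We use instead the fact that pooling can only enlarge a pattern. Order patterns by $S\prec T$ if $\sum_{i\in S}2^i<\sum_{i\in T}2^i$, so that every proper subset of $T$ precedes $T$. We cut this order into a bounded number of blocks and extract the root one block at a time.

Given $\rho\in(0,1)$, set
\[
\kappa=\frac2{1-\rho},\qquad\eta=\frac1{110k\kappa},\qquad r=\eta\kappa^{-k},\qquad B(y)=\sum_{i=0}^{L-1}(\e-y)^i,
\]
where $L$ is the least integer with $(1-1/\kappa)^L\le1/(22k)$. The vector $B(y)$ serves as an approximate inverse of $y$.

A \emph{guide} consists of patterns $\emptyset=T_0\prec\dots\prec T_M=[d]$ and numbers $s_0,\dots,s_M\in[0,1]$. It is \emph{accurate} if, for all relevant $j$,
\[
p\{S:T_{j-1}\prec S\prec T_j\}\le\eta,\qquad|s_j-\zeta_{T_j}(p)|\le\eta.
\]
We form a guide from two pilot samples of $m$ pools each. Put $\eta'=\eta(1-q)^{k-1}$ and $M_0=\lceil2/\eta'\rceil$. The $T_j$ are the distinct patterns among $\emptyset$, $[d]$ and the empirical quantiles of the first sample at levels $1/M_0,2/M_0,\dots,1$. Thus $M\le M_0+1$. The number $s_j^k$ is the fraction of outcomes in the second sample that are subsets of $T_j$.

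Let $\Pi_j$ set to zero the entries with $S\succ T_j$. For a variable $z\in\A$, which stands for $\theta$, put $x_0=y_0=s_0\e$ and
\begin{equation}\label{eq:chain}
\begin{aligned}
y_j&=x_{j-1}+\{s_j-\zeta_{T_j}(x_{j-1})\}\delta_{T_j},\\
x_j&=\Pi_j\big[y_j+k^{-1}B(y_j)^{k-1}(z-y_j^k)\big],\qquad j=1,\dots,M.
\end{aligned}
\end{equation}
The first line inserts the mass at $T_j$, which may be large. The second is an approximate Newton step, which stops errors from accumulating. Finally, with $b=B(x_M)$ and $(1-t)^{-(k-1)/k}=\sum_ic_it^i$, let
\begin{equation}\label{eq:F}
F_J(z)=z\,b^{k-1}\sum_{i=0}^{J-1}c_i(\e-zb^k)^i.
\end{equation}
Write this expression out in full, repeating subexpressions wherever they occur and using Horner's rule for the sum in \eqref{eq:F}. Its leaves are copies of $z$ and constants $c\delta_S$ with $|c|\le1$. There are at most $\ell=C_0J$ leaves, where the integer $C_0$ depends only on $k,q,\rho$. Replacing the $N\le\ell$ copies of $z$ by distinct variables gives a map $K(z_1,\dots,z_N)$, affine in each variable, with $K(z,\dots,z)=F_J(z)$.

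\begin{definition}[Blockwise estimator]
Let $q<1/2$ and $a\ge1$. Take $\rho=2q$, $J=\lceil a\log_2n\rceil$ and $m=\lceil C_1\log n\rceil$, with $C_1=C_1(k,q,a)$ sufficiently large. The estimator $\hat p$ is the average of $K(\delta_{X_{i_1}},\dots,\delta_{X_{i_N}})$ over $4^\ell n^2$ independent, uniformly chosen tuples $(i_1,\dots,i_N)$ of distinct pools outside the pilot samples.
\end{definition}

\subsection{Theoretical properties}

\begin{theorem}[Efficiency for any number of traits]\label{th:main}
Fix $k\ge2$, $q<1/2$ and $a\ge1$. There is a constant $C=C(k,q,a)$ such that, for all $n\ge C$, all $d\ge1$ and all $p\in\Psi_d(q)$:
\begin{itemize}
\item[(a)] $\E|\sigma(\hat p-p)-\bar\psi_n|^2\le Cn^{-2}\log n$ for every target $\sigma$;
\item[(b)] $\|\E\hat p-p\|\le Cn^{-a}$;
\item[(c)] $\hat p$ has at most $n^C$ nonzero entries, and they can be listed with at most $dn^C$ operations, counting real arithmetic and the drawing of a random index at unit cost.
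\end{itemize}
\end{theorem}

By (a) and \eqref{eq:inv}, $n\E|\sigma(\hat p-p)|^2-v(p,\sigma)\to0$ uniformly in $d$, $p$ and $\sigma$. Since $\psi$ is uniformly bounded, $\hat p(\Ev)$ is also asymptotically normal whenever $v(p,1_\Ev)$ stays away from zero, however fast $d$ grows. Parts (a) and (b) thus give, for any number of traits, the two properties established for the Burrows type estimator in Theorems 3 and 4 of \cite{hm}.

The vector $\hat p$ need not be a probability vector, a familiar cost of removing bias in this model \cite{hm2}. Its Euclidean projection $\bar p$ onto the simplex is no farther from $p$ in the Euclidean norm, so
\[
\E\sum_S\{\bar p(S)-p(S)\}^2=O(1/n)\qquad\text{uniformly in }d.
\]
If $p$ has only $s$ nonzero entries, whose positions are unknown, then $\|\bar p-p\|=2\sum_{S:p(S)>0}\{p(S)-\bar p(S)\}_+$ gives $\E\|\bar p-p\|=O(\sqrt{s/n})$.

\section{Minimax risk}

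The minimax mean square error for the hardest event, with no limit on the number of traits, is
\[
R_n(k,q)=\sup_{d\ge1}\ \max_{\Ev}\ \inf_{\hat t}\ \sup_{p\in\Psi_d(q)}\E_p\{\hat t-p(\Ev)\}^2 .
\]

\begin{theorem}[The threshold]\label{th:minimax}
Fix $k\ge2$ and $0<q<1$, and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $q<1/2$, then $nR_n(k,q)\to V(k,q)$.
\item[(b)] If $q=1/2$, then $R_n(k,q)\to0$ and $nR_n(k,q)\to\infty$.
\item[(c)] If $q>1/2$, then $R_n(k,q)\ge(q-1/2)^2$ for every $n$, and $R_n(k,q)\to(q-1/2)^2$.
\end{itemize}
\end{theorem}

The value in (c) has a simple explanation. The recursion \eqref{eq:chain} can be continued until the mass it has recovered on nonempty patterns reaches $p(\emptyset)$. At most $2q-1$ of the mass is then unaccounted for, and we assign half of that amount to $\Ev$. The next theorem shows that this much mass can indeed be hidden, and that the obstruction also affects a single cell.

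\begin{theorem}\label{th:lower}
Let $1/2<q<1$.
\begin{itemize}
\item[(a)] For $0<\epsilon<2q-1$ there are $c,C>0$, depending only on $q$ and $\epsilon$, with the following property. For every $d$ there are $p_+,p_-\in\Psi_d(q)$ under which the probabilities of an even number of traits differ by $\epsilon$, while
\[
\|p_+^k-p_-^k\|\le Ck\exp(-cd)\qquad\text{for all }k\ge2.
\]
\item[(b)] There is $c(q)>0$ such that, for every $n$ and $k\ge2$, the minimax mean square error for the cell probability $p([d])$ over $\Psi_d(q)$ is at least $c(q)$ for all sufficiently large $d$.
\end{itemize}
\end{theorem}

By (a) and the two-point bound \eqref{eq:lecam} below, any fixed risk smaller than $(q-1/2)^2$ requires exponentially many pools. Exponentially many also suffice. Indeed, substitute the $k$th roots of the sample versions of $\zeta_W(\theta)$ in \eqref{eq:mobius}. Since $|x^{1/k}-y^{1/k}|\le|x-y|\,y^{1/k-1}$, the root mean square error in $\|\cdot\|$ is at most $3^d(1-q)^{1-k}/\sqrt n$.

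\section{Choice of group size and numerical comparisons}

For one trait of prevalence $q$, the asymptotic variance is $V_1(k,q)/n$, where
\[
V_1(k,q)=(1-q)^2\{(1-q)^{-k}-1\}/k^2.
\]
Let $\lambda_*\approx1.594$ minimize $f(\lambda)=\{\exp(\lambda)-1\}/\lambda^2$, so that $f(\lambda_*)\approx1.544$. As $q\to0$, the minimum of $V_1$ is asymptotic to $f(\lambda_*)q^2$ and is reached at $k\sim\lambda_*/q$. Theorem~\ref{th:minimax} gives the counterpart for many traits.

\begin{result}\label{res:design}
For $q<1/2$, let $k(q)$ minimize $V(k,q)$ over integers $k\ge1$.
\begin{itemize}
\item[(a)] The size $k(q)$ is optimal for a single trait of prevalence $4q(1-q)$.
\item[(b)] As $q\to0$, $k(q)\sim\lambda_*/(4q)$ and $V(k(q),q)\sim4f(\lambda_*)q^2$.
\item[(c)] If $k(q)\ge2$, then $1-(1-q)^{k(q)}\le0.46$.
\end{itemize}
\end{result}

By (c), Theorem~\ref{th:series} applies at $k(q)\ge2$ with $J=\lceil12\log n\rceil$, once $n$ exceeds an absolute constant. At the optimal size, the closed form estimator therefore has risk at most $\{1+O(n^{-1/2})\}V(k(q),q)/n$, uniformly in both $d$ and $q$.

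Table~\ref{tab} evaluates \eqref{eq:V} at the two sizes. The single-trait rule can make pooling worse than individual testing for the hardest event, whereas the smaller pools keep a substantial gain.

\begin{table}[ht]
\centering
\caption{Worst-case asymptotic efficiency $V(1,q)/V(k,q)$, relative to the same number of individual tests.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Minimax size}&\multicolumn{2}{c}{Single-trait size}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$q$&$k$&Efficiency&$k$&Efficiency\\
\midrule
0.01&39&16.4&159&1.69\\
0.05&8&3.4&31&0.33\\
0.10&4&1.8&15&0.16\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For error-free tests and a prevalence bound below one half, pooling supports efficient estimation with a number of tests that does not depend on the size of the panel. The condition concerns individuals, so it allows almost every pool to be positive. Beyond one half the model is still identifiable, but in the worst case it cannot be learned from a subexponential number of pools.

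The constants in Theorem~\ref{th:main}, including the exponent in the running time, are very large. That theorem establishes what is possible, and we do not propose the blockwise estimator for routine use. The series estimator is explicit and covers the optimal pool size. The design rule guards against the hardest event, so a study concerned only with marginal prevalences can use larger pools.

Three questions remain open here: the exact rate at $q=1/2$, the gain from mixing several pool sizes, and the effect of misclassification. Independent errors on each trait accumulate with $d$, so the last of these is likely to need different methods.

\appendix
\section{Proofs}\label{app}

Throughout, $\Delta_i=\delta_{X_i}-\theta$. These vectors are independent and centered, with $\|\Delta_i\|\le2$ and $\psi(X_i)=\sigma(p^{1-k}\Delta_i)/k$.

\subsection{Proof of Lemma \ref{lm:V}}

Let $\sigma=2\cdot1_\Ev-1$. The entries of $p^{1-k}\delta_S-p$ sum to zero, so $v(p,1_\Ev)=v(p,\sigma)/4$. Hence
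\[
4k^2v(p,1_\Ev)=\E\{\sigma(p^{1-k}\delta_{X_1})^2\}-\sigma(p)^2.
\]
The first term is at most $(1-2q)^{2-2k}$ by \eqref{eq:inv}, and $|\sigma(p)|\ge2p(\emptyset)-1\ge1-2q$. This proves the upper bound.

For the lower bound, take $\sigma(S)=(-1)^{|S|}$ and $p=(1-q)\e+q\nu$, with $\nu$ uniform on singletons. Then $\sigma(p)=1-2q$ and $|X_1|\le k$. Write $(1-q+qt)^{1-k}=\sum_j\beta_jt^j$. Since $q<1-q$, the coefficients are absolutely summable, and $p^{1-k}=\sum_j\beta_j\nu^j$. As $d\to\infty$, $j$ random singletons are distinct and avoid $S$ with probability tending to one, uniformly over $|S|\le k$. Thus $(-1)^{|S|}\sigma(\nu^j\delta_S)\to(-1)^j$. Dominated convergence gives $\sigma(p^{1-k}\delta_S)^2\to(1-2q)^{2-2k}$, uniformly over such $S$. \qed

\subsection{Proof of Theorem \ref{th:mle}}

Hoeffding's inequality gives $p(\Ev)\le\exp(-0.02d)$. Call an individual a carrier if it comes from the uniform component. Given the numbers $n_i$ of carriers in the pools, each trait appears in pool $i$ with probability $1-2^{-n_i}$, independently over traits and pools. Put $\beta=1/(10k)$ and choose an integer $t$ with $(1-2^{-k})^t\le\beta/2$. For some $\alpha=\alpha(k,q)>0$, the following hold with probability tending to one:
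\begin{itemize}
\item[(i)] at least $\alpha n$ pools are negative, and at least $\alpha n$ have two or more carriers;
\item[(ii)] every pool with two or more carriers has $|X_i|\ge0.7d$;
\item[(iii)] any $t$ distinct pools have fewer than $\beta d$ traits in common.
\end{itemize}
Here (i) is the law of large numbers. The failure probabilities in (ii) and (iii) are at most $n\exp(-d/200)$ and $n^t\exp(-\beta^2d/2)$, which vanish if $C$ is large.

Put $\tilde\theta=\tilde p^k$ and $D(T)=\sum_i(\tilde p^{k-1}\delta_T)(X_i)/\tilde\theta(X_i)$. The partial derivative of the log-likelihood in coordinate $T$ is $kD(T)$, and $\sum_T\tilde p(T)D(T)=n$. At a local maximizer over the simplex, $D(T)\le n$ for all $T$. Taking $T=\emptyset$ and using (i) gives $\tilde p(\emptyset)\ge\alpha$. Taking $T=X_i$ then gives $\tilde\theta(X_i)\ge\alpha^{k-1}/n$. The same argument applies over $\Psi_d(q)$ unless $\tilde p(\emptyset)=1-q$. In that case, moving mass among nonempty patterns shows that $D(T)\le n/q$ for $T\ne\emptyset$. In every case there is $c_1(k,q)>0$ such that
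\[
\tilde\theta(X_i)\ge c_1/n\qquad\text{for every positive pool.}
\]

Let $u_i=\tilde p\{A\subseteq X_i:A\in\Ev\}$ and $w_i=\tilde p\{A\subseteq X_i:|A|\ge\beta d\}$. By (iii), $\sum_iu_i\le t\tilde p(\Ev)$ and $\sum_iw_i\le t$. If $k$ patterns have a union of size at least $0.7d$, then either one lies in $\Ev$ or two have size at least $\beta d$. By (ii), every pool with two or more carriers therefore satisfies
\[
c_1/n\le ku_i+k^2w_i^2.
\]
At least $\alpha n/2$ of these pools have $w_i\le2t/(\alpha n)$, and hence $u_i\ge c_1/(2kn)$ for large $n$. Summing gives $\tilde p(\Ev)\ge\alpha c_1/(4kt)$. \qed

\subsection{Proof of Theorem \ref{th:series}}

Let $w=\theta-\e$ and $\phi_0=1-\theta(\emptyset)\le\phi$. Then $\|w\|\le2\phi$ and
\[
\E\|\Delta_1\|^2\le4(1-\phi_0)\phi_0^2+4\phi_0\le5\phi.
\]
Substituting $\delta_{X_i}-\e=w+\Delta_i$ gives
\[
\hat p^{\,\mathrm{ser}}=\sum_{h=0}^Ja_h\binom nh^{-1}\sum_{|I|=h}\prod_{i\in I}\Delta_i,\qquad
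a_h=\sum_{j=h}^J\binom{1/k}j\binom jhw^{j-h}.
\]
Applying each $\zeta_W$ shows that the infinite series corresponding to $a_0$ and $a_1$ equal $p$ and $p^{1-k}/k$. Since $|\binom{1/k}j|\le1/(kj)$,
\[
\|a_0-p\|\le\frac{(2\phi)^{J+1}}{2k(1-2\phi)},\qquad
\Big\|a_1-\frac{p^{1-k}}k\Big\|\le\frac{(2\phi)^J}{k(1-2\phi)},\qquad
\|a_h\|\le\frac{(1-2\phi)^{-h}}{kh}\quad(h\ge1).
\]
After $\sigma$ is applied, terms with different sets $I$ are orthogonal. Using $\binom nh\ge(n/h)^h$ and $\gamma h/n\le1/2$, we obtain
\[
\E|\sigma(\hat p^{\,\mathrm{ser}}-p)-\bar\psi_n|^2
\le\frac{\gamma^2}{25k^2n^2}+\frac{\gamma(2\phi)^{2J}}{k^2n}+\sum_{h=2}^J\frac{(\gamma h/n)^h}{k^2h^2}
\le\Big(\frac1{25}+\frac25+2\Big)\frac{\gamma^2}{k^2n^2}.
\]
For an event, Lemma~\ref{lm:V} now bounds the root mean square error by $\sqrt{V/n}+\sqrt3\gamma/(kn)$. Finally, $4k^2V\ge1-(1-2q)^{2k}\ge\phi$. Hence $\sqrt3\gamma/k\le10\sqrt{3\phi V}/(1-2\phi)^2$, and $10\sqrt{3\phi}<13$. \qed

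\subsection{Lemmas for Theorems \ref{th:main} and \ref{th:minimax}}

We use the notation of Section~\ref{sec:block} and put $p_j=\Pi_jp$. The first two lemmas hold for all $q,\rho\in(0,1)$ and $p\in\Psi_d(q)$.

\begin{lemma}\label{lm:pilot}
The guide is accurate with probability at least $1-C\exp(-cm)$, where $c,C>0$ depend only on $k,q,\rho$.
\end{lemma}

\begin{proof}
The patterns strictly between consecutive $T_j$ have empirical mass at most $1/M_0\le\eta'/2$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds by $2\exp(-2mt^2)$ the probability that an empirical distribution function errs somewhere by more than $t$. Take $t=\eta'/4$. Outside this event, each such interval has $\theta$-mass at most $\eta'$. Since $\theta(S)\ge(1-q)^{k-1}p(S)$, its $p$-mass is at most $\eta$.

Given the first sample, Hoeffding's inequality gives $|s_j^k-\zeta_{T_j}(\theta)|\le\eta^k$ for all $j$, except with probability $2(M_0+2)\exp(-2m\eta^{2k})$. Now use $|x^{1/k}-y^{1/k}|\le|x-y|^{1/k}$.
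\end{proof}

\begin{lemma}\label{lm:chain}
Suppose the guide is accurate, $z\in\A$ satisfies $\|z-\theta\|\le r$, and $\|\e-p_i\|\le\rho$ for all $i<j$. Then $\|y_j-p_j\|\le5\eta$. If also $\|\e-p_j\|\le\rho$, then $\|x_j-p_j\|\le\eta$.
\end{lemma}

\begin{proof}
We first record two bounds. Suppose $\|\e-u\|\le\rho$ and $\|y-u\|\le5\eta$. Then $\|\e-y\|\le1-1/\kappa$. Since $\e-yB(y)=(\e-y)^L$ and $5\eta\kappa=1/(22k)$,
\begin{equation}\label{eq:B}
\|B(y)\|\le\kappa,\qquad\|\e-yB(y)\|\le\frac1{22k},\qquad\|\e-uB(y)\|\le\frac1{11k}.
\end{equation}
Also, a product of at most $k$ vectors, each within $1/(11k)$ of $\e$, is within $\exp(1/11)-1<1/10$ of $\e$.

We use induction on $j$. The case $j=0$ is the accuracy of $s_0$. For $j\ge1$, let $p_j^-$ be the restriction of $p$ to $\{S\prec T_j\}$. Induction and accuracy give $\|x_{j-1}-p_j^-\|\le2\eta$. All proper subsets of $T_j$ precede it, so $p(T_j)=\zeta_{T_j}(p)-\zeta_{T_j}(p_j^-)$. Therefore
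\[
y_j-p_j=(x_{j-1}-p_j^-)+\{s_j-\zeta_{T_j}(p)-\zeta_{T_j}(x_{j-1}-p_j^-)\}\delta_{T_j},
\]
which has norm at most $5\eta$.

Now write $u=p_j$, $y=y_j$ and $B=B(y)$. The kernel of $\Pi_j$ is an ideal of $\A$, because $S\succ T_j$ implies $S\cup A\succ T_j$. It contains $p-u$, and hence $B^{k-1}(\theta-u^k)$. Factoring $u^k-y^k$ in \eqref{eq:chain} gives
\[
x_j-u=\Pi_j\Big[(y-u)\Big\{\e-\frac1k\sum_{i=0}^{k-1}(uB)^i(yB)^{k-1-i}\Big\}+\frac1kB^{k-1}(z-\theta)\Big].
\]
If $\|\e-u\|\le\rho$, its norm is at most $5\eta/10+\kappa^{k-1}r/k\le\eta$.
\end{proof}

\begin{lemma}\label{lm:root}
Let $q<1/2$, $\rho=2q$ and $G=4\kappa^{k-1}$, and suppose the guide is accurate. Then $\|F_J(z)\|\le G$ on the complex ball $\|z-\theta\|\le r$, and for all $h\in\A$,
\[
\|F_J(\theta)-p\|\le G2^{-J},\qquad\|F_J'(\theta)h-p^{1-k}h/k\|\le G2^{-J}\|h\|/r.
\]
\end{lemma}

\begin{proof}
Every $p_j$ satisfies $\|\e-p_j\|\le2q$, so Lemma~\ref{lm:chain} gives $\|x_M-p\|\le\eta$ throughout the ball. By \eqref{eq:B}, $\|b\|\le\kappa$ and $\|\e-pb\|\le1/(11k)$. Hence
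\[
\|\e-zb^k\|\le\|\e-(pb)^k\|+\kappa^kr\le1/10+\eta\le1/2.
\]
As $0<c_i\le1$ and $\|z\|\le2$, we have $\|F_J\|\le G$. The polynomials $F_J$ also converge uniformly to a limit $F$, holomorphic inside the ball, with $\|F-F_J\|\le G2^{-J}$.

The identity $(\sum_ic_it^i)^k(1-t)^{k-1}=1$ gives $F(z)^k=z$. At $z=\theta$ all vectors are real, and $\zeta_W(b)>0$ because $|\zeta_W(p)\zeta_W(b)-1|<1$. Thus $\zeta_W(F(\theta))$ is the positive $k$th root of $\zeta_W(\theta)$, and $F(\theta)=p$. Differentiating $F(z)^k=z$ gives $F'(\theta)h=p^{1-k}h/k$. Cauchy's estimate for $F-F_J$ finishes the proof.
\end{proof}

The last lemma bounds the terms of Hoeffding's decomposition \cite{hoeffding}. It uses the size of a polynomial near $\theta$, which can be much smaller than its coefficients.

\begin{lemma}\label{lm:U}
Let $K:\A^N\to\A$ be affine in each variable and real on real vectors. Suppose $F(z)=K(z,\dots,z)$ satisfies $\|F(z)\|\le G$ on the complex ball $\|z-\theta\|\le r$, where $r\le1$. Put $\Gamma=4\exp(2)/r^2$ and assume $n\ge2\Gamma N$. Let $U$ be the average of $K(\delta_{X_{i_1}},\dots,\delta_{X_{i_N}})$ over all tuples of distinct indices. Then $\E U=F(\theta)$ and, for every target,
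\[
\E\Big|\sigma\Big(U-F(\theta)-\frac1n\sum_{i=1}^nF'(\theta)\Delta_i\Big)\Big|^2\le\frac{22G^2\Gamma^2}{n^2}.
\]
\end{lemma}

\begin{proof}
Expand $K(\theta+h_1,\dots,\theta+h_N)=\sum_{A\subseteq[N]}K_A((h_i)_{i\in A})$, with each $K_A$ multilinear. Let $L_j$ be the sum over $|A|=j$ of the symmetrizations of $K_A$. Then
\[
U=\sum_{j=0}^N\binom nj^{-1}\sum_{|I|=j}L_j((\Delta_i)_{i\in I}),\qquad
F(\theta+th)=\sum_{j=0}^Nt^jL_j(h,\dots,h).
\]
In particular, $L_0=F(\theta)$ and $L_1=F'(\theta)$. Cauchy's estimate gives $\|L_j(h,\dots,h)\|\le G(\|h\|/r)^j$. For independent uniform signs $\varepsilon_i$ and $h=\sum_i\varepsilon_ih_i$, the polarization identity reads
\[
L_j(h_1,\dots,h_j)=\frac1{j!}\,\E\{\varepsilon_1\cdots\varepsilon_jL_j(h,\dots,h)\}.
\]
Hence $\|L_j((\Delta_i)_{i\in I})\|\le G(2j/r)^j/j!\le G\Gamma^{j/2}$. Each term is centered in each of its variables, so different terms are orthogonal after $\sigma$ is applied. The required second moment is at most
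\[
G^2\sum_{j=2}^N\Gamma^j\binom nj^{-1}\le G^2\sum_{j=2}^N\Big(\frac{\Gamma j}n\Big)^j\le\frac{G^2\Gamma^2}{n^2}\sum_{j\ge2}j^22^{2-j}=\frac{22G^2\Gamma^2}{n^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The expression for $K$ uses sums, differences, products, and the maps $\Pi_j$ and $x\mapsto\zeta_{T_j}(x)\delta_{T_j}$. These two maps increase neither the norm nor the number of nonzero entries. By induction, a subexpression with $t$ leaves, evaluated at point masses, has norm and support size at most $2^t$. Thus $\|\hat p\|\le2^\ell=n^{O(1)}$ for every guide. A union or comparison of patterns costs $O(d)$ operations, so (c) follows.

By Lemma~\ref{lm:pilot}, we can choose $C_1$ so that the guide is inaccurate with probability $O(4^{-\ell}n^{-a-2})$. Since $\psi$ is bounded by \eqref{eq:inv}, this event contributes $O(n^{-a-2})$ to both (a) and (b).

Condition now on pilot samples that give an accurate guide. Let $U$ be the complete average in Lemma~\ref{lm:U}, formed from the other $n'=n-2m$ pools. That lemma applies for large $n$, by Lemma~\ref{lm:root} and because $N=O(\log n)$. Given all the data, $\hat p$ has mean $U$ and $\E|\sigma(\hat p-U)|^2\le n^{-2}$. Since $\E U=F_J(\theta)$ and $2^{-J}\le n^{-a}$, Lemma~\ref{lm:root} proves (b).

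Let $\bar\psi'$ be the average of $\psi$ over these $n'$ pools. Lemmas~\ref{lm:root} and~\ref{lm:U} give $\E|\sigma(\hat p-p)-\bar\psi'|^2=O(n^{-2})$, first conditionally and then unconditionally. Finally,
\[
\E|\bar\psi'-\bar\psi_n|^2=v(p,\sigma)(1/n'-1/n)=O(n^{-2}\log n),
\]
which proves (a). No constant depends on $d$, $p$ or $\sigma$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use two elementary facts. First, factoring $p_+^k-p_-^k$ shows that, for probability vectors and $k\ge2$,
\begin{equation}\label{eq:factor}
\|p_+^k-p_-^k\|\le k\max_\pm\|(p_+-p_-)p_\pm\|.
\end{equation}
Second, suppose $|p_+(\Ev)-p_-(\Ev)|=\epsilon$. The two squared errors of any estimate sum to at least $\epsilon^2/2$. Integrating against the minimum of the two sample distributions gives Le Cam's bound
\begin{equation}\label{eq:lecam}
\max_\pm\E_{p_\pm}\{\hat t-p_\pm(\Ev)\}^2\ge\frac{\epsilon^2}4\Big(1-\frac n2\|p_+^k-p_-^k\|\Big).
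\end{equation}
In both parts, take $0<\epsilon<2q-1$, $\alpha=1-q$ and $\beta=q-\epsilon$. Then $\alpha+\beta+\epsilon=1$ and $\xi=\alpha/\beta<1$.

(a) We perturb $\alpha\e+\beta\nu$ in the direction of its own inverse, which has exponentially large norm. For real $t$, let $\pi_t(S)=t^{|S|}$. Then
\[
\zeta_W(\pi_t)=(1+t)^{|W|},\qquad\|\pi_t\|=(1+|t|)^d,\qquad\pi_s\pi_t=\pi_{s+t+st}.
\]
Let $\tau\in[0,1]$ be random with $P(\tau\ge t)=(1-t)^{\xi d}$, and put $g=\E\pi_{-\tau}$. We have $\zeta_W(g)=\xi d/(\xi d+|W|)$ and $\zeta_W(\alpha\e+\beta\nu)=\alpha+\beta|W|/d$. Hence
\begin{equation}\label{eq:g}
(\alpha\e+\beta\nu)g=\alpha\e.
\end{equation}
The entrywise absolute value of $g$ is $|g|=\E\pi_\tau$, so $Z=\|g\|=\E(1+\tau)^d$. As $\xi<1$, we can fix $t_0\in(0,1)$ with
\[
2c_0=\log(1+t_0)+\xi\log(1-t_0)>0.
\]
Then $Z\ge(1+t_0)^dP(\tau\ge t_0)=\exp(2c_0d)$.

Let $\tau'$ be an independent copy of $\tau$. For $s,t\in[0,1]$ we have $|t-s-st|\le s+t-st$. Both $\|g^2\|$ and $\|g\,|g|\,\|$ are therefore at most
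\[
\E(1+\tau+\tau'-\tau\tau')^d\le\E\big[(1+\tau)^d(1+\tau')^d(1-\tau\tau'/2)^d\big].
\]
The event $\min(\tau,\tau')\le c_0$ contributes at most $2\exp(c_0d)Z\le2\exp(-c_0d)Z^2$. Its complement contributes at most $\exp(-c_0^2d/2)Z^2$. With $h=g/Z$, it follows from this and \eqref{eq:g} that
\begin{equation}\label{eq:small}
\|(\alpha\e+\beta\nu)h\|+\|h^2\|+\|h\,|h|\,\|=O(\exp(-cd)),\qquad c=c_0^2/2.
\end{equation}

The entries of $h$ sum to $\bar h=\xi/\{(1+\xi)Z\}\le1/(2Z)$. Thus $\mu_\pm=(|h|\pm h)/(1\pm\bar h)$ are probability vectors, supported on the even and the odd patterns respectively, and $\|\mu_\pm-(|h|\pm h)\|=\bar h$. Set
\[
p_\pm=\alpha\e+\beta\nu+\epsilon\mu_\pm\in\Psi_d(q).
\]
Their probabilities of an even pattern differ by $\epsilon$. Also $\|p_+-p_--2\epsilon h\|\le2\bar h$, so \eqref{eq:small} gives $\|(p_+-p_-)p_\pm\|=O(\exp(-cd))$. Apply \eqref{eq:factor}.

(b) Fix an even integer $H\ge2$. Let $\lambda$ be the distribution under which the traits are independently absent with probability $\omega=d^{-1/(2H-1/2)}$. Then $\lambda^j([d])=(1-\omega^j)^d$. Put $w_j=\lambda^j-\delta_{[d]}$. As $d\to\infty$,
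\[
w_j([d])\to-1\quad(j<2H),\qquad\|w_j\|\to0\quad(j\ge2H).
\]
Moreover, $\lambda^iw_j=w_{i+j}$ and $\delta_{[d]}w_j=0$. With sums over $0\le i<H$, let $Z=\sum_i\xi^i$ and
\[
\mu_+=\frac1Z\Big(\sum_{i\text{ even}}\xi^i\lambda^{2H-1-i}+\sum_{i\text{ odd}}\xi^i\delta_{[d]}\Big).
\]
Define $\mu_-$ by exchanging even and odd, and set $p_\pm=\alpha\e+\beta\lambda+\epsilon\mu_\pm$. Then $p_+-p_-=\epsilon h/Z$, where $h=\sum_i(-\xi)^iw_{2H-1-i}$. By telescoping,
\[
(\alpha\e+\beta\lambda)h=\beta w_{2H}+\alpha(-\xi)^{H-1}w_H.
\]
Every power of $\lambda$ in $h$ and $\mu_\pm$ is at least $H$, so $\|h\mu_\pm\|\to0$. By \eqref{eq:factor},
\[
\limsup_{d\to\infty}\|p_+^k-p_-^k\|\le2k\xi^{H-1},\qquad\text{while}\qquad
|p_+([d])-p_-([d])|\to\epsilon\,\frac{1-\xi}{1+\xi}.
\]
Take $\epsilon=q-1/2$, choose $H$ with $nk\xi^{H-1}<1/2$, and apply \eqref{eq:lecam}. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

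(a) Theorem~\ref{th:main}(a) and Lemma~\ref{lm:V} give $\limsup nR_n\le V(k,q)$. Conversely, choose $d$, $\Ev$ and $p$ with $v(p,1_\Ev)$ arbitrarily close to $V(k,q)$. By continuity, we may assume that all entries of $p$ are positive and that $p(\emptyset)>1-q$. Then \eqref{eq:lam} gives the matching lower bound.

\emph{Lower bounds in (b) and (c).} The risk $R_n(k,q)$ is nondecreasing in $q$, and $V(k,q)\to\infty$ as $q\uparrow1/2$. Hence $nR_n(k,1/2)\to\infty$. For $q>1/2$, apply \eqref{eq:lecam} to Theorem~\ref{th:lower}(a), and let $d\to\infty$ and then $\epsilon\uparrow2q-1$. This gives $R_n\ge(q-1/2)^2$.

\emph{Upper bounds in (b) and (c).} Let $q\ge1/2$ and fix $\epsilon\in(0,1)$. Use the recursion \eqref{eq:chain} with $\rho=1-\epsilon$ and $m=\lfloor n/4\rfloor$, so that $5\eta\le\epsilon/2$. Define $D(x)=\sum_{S\ne\emptyset}x(S)-x(\emptyset)$. Then $|D(x)|\le\|x\|$ and
\[
\|\e-p_j\|=1+D(p_j).
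\]
Let $j_*$ be the first $j$ with $D(p_j)>-\epsilon$, or $M$ if there is none. If the guide is accurate, Lemma~\ref{lm:chain} gives $\|y_j(\theta)-p_j\|\le\epsilon/2$ for all $j\le j_*$.

The number of leaves in $y_j(z)$ is bounded in terms of $k,q,\epsilon$. Substituting point masses at distinct pools for the copies of $z$ gives an unbiased estimate of $y_j(\theta)$ with bounded norm. Let $\hat y_j$ be its average over disjoint batches of the pools outside the pilot samples. By Lemma~\ref{lm:pilot} and Chebyshev's inequality, with probability $1-O(1/n)$, uniformly in $d$, $p$ and $\Ev$,
\[
|\hat y_j(\Ev)-p_j(\Ev)|\le\epsilon,\qquad|D(\hat y_j)-D(p_j)|\le\epsilon\qquad\text{for all }j\le j_*.
\]
Let $\hat\jmath$ be the first $j$ with $D(\hat y_j)>-2\epsilon$, or $M$ if there is none. On the event above, $\hat\jmath\le j_*$, and either $p_{\hat\jmath}=p$ or $D(p_{\hat\jmath})>-3\epsilon$. In the latter case the total mass of $p_{\hat\jmath}$ exceeds $2p(\emptyset)-3\epsilon$. In both cases,
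\[
0\le p(\Ev)-p_{\hat\jmath}(\Ev)\le2q-1+3\epsilon.
\]
The estimator $\hat y_{\hat\jmath}(\Ev)+q-1/2$, truncated to $[0,1]$, therefore has error at most $q-1/2+4\epsilon$ on this event. Thus $\limsup R_n\le(q-1/2+4\epsilon)^2$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of Result \ref{res:design}}

Put $w=(1-2q)^{-2}=\{1-4q(1-q)\}^{-1}$. Both $V(k,q)$ and $V_1(k,4q(1-q))$ are proportional to $(w^k-1)/k^2$, which proves (a).

For (b), write $V(k,q)=(\log w)^2f(k\log w)/(4w)$. The function $f$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Since $\log w\sim4q$, we have $k(q)\log w\to\lambda_*$, and both assertions follow.

For (c), let $k=k(q)\ge2$. The inequality $V(k,q)\le V(k-1,q)$ gives
\[
w<\frac{w^k-1}{w^{k-1}-1}\le\frac{k^2}{(k-1)^2}.
\]
For $k=2$ the second inequality says $w\le3$. Now $(1-q)^k\ge w^{-k/4}$. This is at least $3^{-1/2}$ for $k=2$, and at least $(1-1/k)^{k/2}\ge(2/3)^{3/2}$ for $k\ge3$. Both values exceed $0.54$. \qed

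\end{document}
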